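# Tangent Coreset SVRG: The Optimal Approximation Gap for Sparse Kernel Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

Coreset methods make kernel machines sparse by covering the data with $r$ balls of diameter $\delta$. The CSVRG method of Tan, Zhang, and Wang (2019) converges linearly in this setting, but only up to a gap, which their analysis bounds by $O(\delta)$ for the RBF kernel. They asked how this gap can be reduced. In this paper we determine how small it can be. We give a variance-reduced method that converges at an accelerated linear rate and returns an ordinary kernel expansion with $N\ge 3r$ points. For the RBF kernel its gap is $O(\delta^4/N)$, with no dependence on the dimension. We prove that this is optimal in the worst case, up to an absolute constant, among all $N$-point models. In contrast, every Nyström model on $N$ training points has a worst-case gap of order at least $\delta^2/N$, however the points are selected. More generally, for every mixture of RBF kernels and all sufficiently large $N$, the optimal dimension-free gap is proportional to a second difference of the kernel.

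## Introduction

A kernel machine trained on $m$ examples is in general a combination of $m$ kernel functions. Both training and prediction are therefore expensive on large datasets, and one would like a model with $N\ll m$ points whose objective value is nearly optimal.

Three families of methods address this problem. *Nyström* methods restrict the model to the span of $N$ landmarks, chosen by uniform sampling (Williams and Seeger 2001), clustering (Zhang, Tsang, and Kwok 2008) or leverage scores (Musco and Musco 2017). Their error is controlled by the spectral norm of the discarded part of the kernel matrix (Jin et al. 2013). *Reduced set* methods also allow the points to move (Burges 1996; Joachims and Yu 2009; Dózsa et al. 2026), which generally leads to a nonconvex search. *Coreset* methods cover the data with small cells and keep one core point per cell (Le et al. 2017).

The closest work to ours is CSVRG (Tan, Zhang, and Wang 2019). It runs SVRG (Johnson and Zhang 2013) with each gradient direction replaced by the feature of a core point. For smooth losses, such as those of the squared hinge SVM and the Optimal Margin Distribution Machine (ODM), Theorem 8 of that paper proves linear convergence up to a gap of order $\delta_\phi$. Here $\delta_\phi$ bounds the diameter of a cell in feature space, and it is of order $\delta$ for the RBF kernel. Casey, Wang, and Li (2026) recently analyzed synthetic representatives for a smoothed SVM. Their error floor is also controlled by the cell diameter, and their kernel models lie in the span of a shared dictionary. To our knowledge, the smallest gap that a coverage can guarantee was not known.

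**Our contributions** We replace the feature of each example by its tangent approximation at the core point, and apply the Nyström method only to the remainders. The tangent terms of one cell add up to a single directional derivative, which two points can represent. So we solve a convex problem in about $rd$ variables and still obtain a model with $O(r)$ points. For the RBF kernel, the dependence on $\delta$ and on the model size is as follows.

| Model | Points | Worst-case gap |
|---|---|---|
| CSVRG | $r$ | $O(\delta)$ |
| Any training points, or any points chosen without labels (Theorem 9b) | $N$ | at least of order $\delta^2/N$ |
| Any model (Theorem 9c) | $2r-1$ | at least of order $\delta^2/r^2$ |
| **Ours** (Theorem 7) | $2r$ | $O(\delta^4)$ |
| **Ours** (Theorem 7) | $N\ge3r$ | $O(\delta^4/N)$ |
| Any model (Theorem 9a) | $N$ | at least of order $\delta^4/N$ |

The last two rows also match in the regularization parameter and the kernel width. Theorem 11 extends this characterization to all mixtures of RBF kernels, including nondifferentiable ones.

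Several ingredients have earlier sources. Taylor expansion around cluster centers underlies the improved fast Gauss transform (Yang, Duraiswami, and Davis 2004). That a tangent feature carries $d$ parameters is the basis of the separation between neural tangent and random feature models (Ghorbani et al. 2021). The landmark selection uses the barrier method of Batson, Spielman, and Srivastava (2012), and the acceleration is that of Allen-Zhu (2018).

**Paper outline** After the preliminaries we describe the method, bound its approximation error and prove its convergence rate. We then show that its gap is optimal. Theorems are proved in the main text and lemmas in the supplementary materials.

## Preliminaries

### Notations

The training inputs are $x_1,\dots,x_m\in\mathbb R^d$. The kernel $K(x,x')=k(\|x-x'\|^2)$ is positive semidefinite, where $k$ is continuous and nonincreasing with $k(0)=1$. Its feature map is $\phi:\mathbb R^d\to\mathbb H$. We write $\phi_i=\phi(x_i)$ and $w(x)=\langle w,\phi(x)\rangle$. An *$N$-point model* is a linear combination of the features of at most $N$ arbitrary points of $\mathbb R^d$.

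We call $K$ an *RBF mixture* if $k(z)=\int e^{-\gamma z}\,d\pi(\gamma)$ for a probability measure $\pi$ on $(0,\infty)$. The RBF, Laplace, Matérn and rational quadratic kernels are examples.

We call $K$ *differentiable* if $x\mapsto k(\|x\|^2)$ is $C^2$. Then $\phi$ is $C^1$ (Steinwart and Christmann 2008, Lemma 4.34), and its directional derivative $\partial_u\phi(c)$ is linear in $u$. With $z=\|c-x\|^2$,

$$
\begin{aligned}
\langle\partial_u\phi(c),\phi(x)\rangle&=2k'(z)\langle c-x,u\rangle,\\
\langle\partial_u\phi(c),\partial_v\phi(x)\rangle&=-2k'(z)\langle u,v\rangle-4k''(z)\langle c-x,u\rangle\langle c-x,v\rangle,
\end{aligned}\tag{1}
$$

where the last term is zero if $c=x$. Running times count exact arithmetic operations and evaluations of $k$, $k'$, $k''$ and the loss derivatives.

### Constructing Coreset

**Definition 1** ($\delta$-coverage). *A $\delta$-coverage of size $r$ consists of core points $c_1,\dots,c_r$ and an assignment $j(\cdot)$ such that $u_i=x_i-c_{j(i)}$ satisfies $\|u_i\|\le\delta/2$ for all $i$.*

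The one-pass construction used by CSVRG finds a coverage in $O(mrd)$ time. Our bounds involve the first and second differences of $k$ at this scale:

$$
\omega_1=1-k(\delta^2/4),\qquad \omega_2=1-2k(\delta^2/8)+k(\delta^2/4).
$$

The quantity in the CSVRG bound is $\delta_\phi=\sqrt{8\omega_1}$. For an RBF mixture,

$$
\omega_1=\int(1-e^{-\gamma\delta^2/4})\,d\pi,\qquad \omega_2=\int(1-e^{-\gamma\delta^2/8})^2\,d\pi.\tag{2}
$$

### Formulation

We minimize

$$
f(w)=\frac12\|w\|^2+\frac\lambda m\sum_{i=1}^m l_i(\langle w,\phi_i\rangle),
$$

with minimizer $w^*$ and minimum $f^*$. Unless stated otherwise, each $l_i:\mathbb R\to[0,\infty)$ is convex and $\beta$-smooth. Put $\kappa=\lambda\beta$, so that $f$ is $1$-strongly convex and $(1+\kappa)$-smooth. We assume $f(0)>0$, since otherwise $w^*=0$.

For labels $y_i=\pm1$, the squared hinge loss is $(1-y_it)_+^2$, with $\beta=2$. The ODM loss is

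$$
\frac{(1-\theta-y_it)_+^2+\mu(y_it-1-\theta)_+^2}{(1-\theta)^2},\qquad \theta\in[0,1),\ \mu\in(0,1],
$$

with $\beta=2/(1-\theta)^2$. In both cases $f(0)=\lambda$.

Every nonnegative $L$-smooth function $g$ on a Hilbert space satisfies

$$
\|\nabla g(t)\|^2\le2Lg(t),\qquad g(t+t')\le2g(t)+L\|t'\|^2.\tag{3}
$$

The first inequality follows from $g(t-\nabla g(t)/L)\ge0$. The second follows from the first, smoothness and Young's inequality.

## The Proposed Optimization Method

### Coreset Approximation

We split each feature as $\phi_i=T_i+R_i$ in one of two ways.

* **Option I.** Take $T_i=\phi(c_{j(i)})$ and $\tau=2\omega_1$.
* **Option II**, for differentiable $K$. Take $T_i=\phi(c_{j(i)})+\partial_{u_i}\phi(c_{j(i)})$ and $\tau=\max_{0\le z\le\delta^2/4}\zeta(z)$, where
$$\zeta(z)=2-2k(z)+4zk'(z)-2zk'(0).$$

Expanding the square with (1) gives

$$
\|\phi(c+u)-\phi(c)-\partial_u\phi(c)\|^2=\zeta(\|u\|^2)=o(\|u\|^2).\tag{4}
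$$

Thus $\|R_i\|^2\le\tau$ under either option. We use the available option with the smaller $\tau$, so that always $\tau\le\delta_\phi^2/4\le4$. We assume $\tau>0$, since otherwise the remainders vanish.

**Lemma 1.** *For the RBF kernel $k(z)=e^{-\gamma z}$ we have $\zeta(z)\le3\gamma^2z^2$ and*
$$\tau\le\min\{3\gamma^2\delta^4/16,\ 17\omega_2\}.$$
*For an RBF mixture with $k''(0)<\infty$, and for a Matérn kernel of order $\nu\ne1$, we have $\tau\le C_k\omega_2$ for all $\delta$, where $C_k$ depends only on $k$.*

### Projection

Let $J$ be a set of at most $n$ examples, called landmarks. Let $\Pi$ be the orthogonal projection onto the span of their remainders $\{R_p:p\in J\}$. Define

$$
\hat\phi_i=T_i+\Pi R_i,\qquad \hat f(w)=\frac12\|w\|^2+\frac\lambda m\sum_{i=1}^m l_i(\langle w,\hat\phi_i\rangle).
$$

CSVRG approximates only the gradient directions. We use $\hat\phi_i$ in the predictions as well, so our updates are exact stochastic gradients of the convex function $\hat f$.

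All the $\hat\phi_i$ lie in the linear space $\mathcal V$ of vectors

$$
w=\sum_{j=1}^r\big(a_j\phi(c_j)+\partial_{v_j}\phi(c_j)\big)+\sum_{p\in J}b_p\phi_p,\qquad v_j\in\mathbb R^d,\tag{5}
$$

where the derivative terms are absent under Option I. For $h>0$, let $w^h$ be obtained from (5) by replacing each derivative term with $v_j\neq0$ by

$$
\frac{\|v_j\|}{h}\Big(\phi\big(c_j+hv_j/\|v_j\|\big)-\phi(c_j)\Big).
$$

Then $w^h$ is a $(2r+n)$-point model. By (4),

$$
\|w^h-w\|\le\epsilon_h(w):=\frac{\sqrt{\zeta(h^2)}}{h}\sum_j\|v_j\|,\qquad \epsilon_h(w)\to0\ \text{ as }h\to0.\tag{6}
$$

Under Option I we have $w^h=w$ and set $\epsilon_h=0$.

### Optimization Algorithm

We minimize $\hat f$ with mini-batch Katyusha, an accelerated form of SVRG. We use the following guarantee (Allen-Zhu 2018, Section 5). Consider an average of $m$ convex $L$-smooth functions plus a $1$-strongly convex proximal term, and a batch size $b\le m$. From any starting point, the method halves the suboptimality in expectation using $O(m+\sqrt{mL}+b\sqrt L)$ component gradients. These are computed in full passes and in batches of size $b$, with $O(1)$ vector operations and proximal steps per batch. We call one such run a *stage*.

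**Algorithm 1** Tangent Coreset SVRG

**Require:** a $\delta$-coverage, an integer $n\ge0$, a failure probability $\eta\in(0,1)$, a number of stages $s$.

1. If $n=0$, set $J=\emptyset$ and $q=0$. Otherwise:
   * Draw $q=\lceil10n\log(8n/\eta)\rceil$ examples uniformly with replacement.
   * Let $M=(G+\tau I)/q$, where $G$ is the Gram matrix of their remainders.
   * Let $J$ be the $n$ examples that Lemma 2 selects for $M$.
2. Set $\tilde w_0=0$ and $b=\min\{m,\lceil(r+n)^2d/(n+d)\rceil\}$.
3. For $t=1,\dots,s$, run one stage on $\hat f$ from $\tilde w_{t-1}$ to obtain $\tilde w_t$.
4. Choose $h$ with $(1+\kappa)\epsilon_h(\tilde w_s)^2\le2^{-s}f(0)$ and return $w_s=\tilde w_s^h$.

## Convergence Analysis

We first bound the feature errors in operator norm. We then show that they affect the objective only to second order.

### Bounded Approximation Error

Put $\Delta_i=\phi_i-\hat\phi_i=(I-\Pi)R_i$ and

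$$
\sigma^2=\Big\|\frac1m\sum_i\Delta_i\otimes\Delta_i\Big\|_{\rm op}.
$$

For all $w\in\mathbb H$ and $a\in\mathbb R^m$ we then have

$$
\frac1m\sum_i\langle w,\Delta_i\rangle^2\le\sigma^2\|w\|^2,\qquad \Big\|\frac1m\sum_ia_i\Delta_i\Big\|^2\le\frac{\sigma^2}m\sum_ia_i^2.\tag{7}
$$

The next two lemmas use standard column selection techniques; see Cai, Xu, and Xu (2023) for related bounds.

**Lemma 2.** *Let $M$ be a positive definite $q\times q$ matrix and $1\le n<q$. In $O(nq^3)$ time one can find $n$ indices $J$ whose Schur complement satisfies $\|M/J\|_{\rm op}\le\operatorname{tr}(M)/n$.*

**Lemma 3.** *Let $n\ge1$ and $C=\frac1m\sum_iR_i\otimes R_i$. Let $\hat C$ be the same average over the $q$ sampled examples. With probability at least $1-\eta$, we have $C\preceq2\hat C+(\tau/n)I$.*

**Theorem 4.** *We always have $\sigma^2\le\tau$. If $n\ge1$, then $\sigma^2\le5\tau/n$ with probability at least $1-\eta$.*

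*Proof.* The first claim holds because $\|\Delta_i\|^2\le\|R_i\|^2\le\tau$.

For the second, note that $\operatorname{tr}M\le2\tau$ and $M\succeq G/q$. Let $a$ be any coefficient vector on the sampled indices outside $J$. Minimizing over coefficient vectors $a'$ on $J$ and using Lemma 2, we get

$$
\frac1q\Big\|(I-\Pi)\sum_{p\notin J}a_pR_p\Big\|^2\le\min_{a'}\,(a,a')^\top M(a,a')=a^\top(M/J)a\le\frac{2\tau}n\|a\|^2.
$$

Since $(I-\Pi)R_p=0$ for $p\in J$, this gives $\|(I-\Pi)\hat C(I-\Pi)\|_{\rm op}\le2\tau/n$. By Lemma 3,
$$\sigma^2=\|(I-\Pi)C(I-\Pi)\|_{\rm op}\le4\tau/n+\tau/n.\qquad\square$$

### Linear Convergence Rate

**Lemma 5.** *Let $\chi\ge\kappa\sigma^2$ and $\hat f^*=\min\hat f$. For every $w\in\mathbb H$,*
$$f(w)-f^*\le2(1+\chi)\big(\hat f(w)-\hat f^*\big)+4\chi\hat f^*.$$
*Moreover, $\hat f^*\le\min\{f(0),\,2(1+\chi)f^*\}$.*

**Lemma 6.** *After $O(mnd+n^3)$ preprocessing, the following holds. Given $w$ in the form (5), the sum of any $b$ component gradients of $\hat f$ at $w$ can be computed in the form (5) in time $O(b(n+d)+(r+n)^2d)$.*

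**Theorem 7.** *Let $\chi=\kappa\tau\min\{1,5/n\}$, with $\chi=\kappa\tau$ if $n=0$. Algorithm 1 returns a $(2r+n)$-point model. With probability at least $1-\eta$ over the landmarks, and always if $n=0$,*

$$
\mathbb E[f(w_s)]-f^*\le5(1+\chi)\,2^{-s}f(0)+\Omega,\qquad \Omega=8\chi\min\{f(0),\,2(1+\chi)f^*\},
$$

*where the expectation is over the stages. The setup takes time $O(m(r+n)d+q^2d+nq^3)$. Each stage takes time*

$$
O\big((m+\sqrt{m\kappa})(n+d)+(1+\sqrt\kappa)(r+n)^2d\big).
$$

*Proof.* Condition on the event of Theorem 4, so that $\kappa\sigma^2\le\chi$. Since $\hat f(0)=f(0)$ and $\hat f^*\ge0$, the stages give $\mathbb E[\hat f(\tilde w_s)]-\hat f^*\le2^{-s}f(0)$. By Lemma 5,

$$
\mathbb E[f(\tilde w_s)]-f^*\le2(1+\chi)2^{-s}f(0)+\Omega/2.
$$

Now apply (3) to $f-f^*$. By (6) and the choice of $h$,

$$
f(w_s)-f^*\le2\big(f(\tilde w_s)-f^*\big)+2^{-s}f(0).
$$

These two inequalities prove the convergence bound.

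The setup consists of assigning the examples to cells, forming $M$, and the computations in Lemmas 2 and 6. Their costs add up to the stated bound.

For the stages, $\|\hat\phi_i\|\le1+\sqrt\tau\le3$, so the components are $9\kappa$-smooth. One stage therefore uses $\Gamma=O(m+\sqrt{m\kappa}+b\sqrt\kappa)$ gradients, in groups of size at least $b$. The proximal map of $\frac12\|w\|^2$ is a rescaling, and a vector operation in the form (5) costs $O(rd+n)$. With $Q=(r+n)^2d$, Lemma 6 bounds the time of a stage by $O(\Gamma(n+d)+\Gamma Q/b)$.

If $b=\lceil Q/(n+d)\rceil$, this is $O((m+\sqrt{m\kappa})(n+d)+\sqrt\kappa\,Q)$. Otherwise $b=m\le Q/(n+d)$, and it is $O((1+\sqrt\kappa)Q)$. $\square$

**Remark 1.** For the RBF kernel and $n=r$, the model has $3r$ points and

$$
\Omega\le\frac{15}{2}\,\kappa f(0)\,\frac{\gamma^2\delta^4}{r}.
$$

With the constants derived in its proofs for ODM, the gap term in the CSVRG theorem is at least $3\kappa f(0)\delta_\phi$, and $\delta_\phi\sim\sqrt{2\gamma}\,\delta$ as $\delta\to0$. For any kernel allowed in that theorem, our bound with $n=r$ is at most $10\kappa f(0)\delta_\phi^2/r$.

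**Remark 2.** With a stored kernel matrix, CSVRG takes $O(mrd)$ time for setup and $O((m+\kappa)r)$ time per stage. Suppose that $n=r$, $d=O(r)$, $\eta$ is fixed, and $m$ is large relative to $r$ ($m\ge r^4$ suffices). Then our setup has the same order of cost, and a stage costs $O((m+\sqrt{m\kappa})r)$. For smaller $m$, the terms that do not involve $m$ can dominate.

The hinge loss does not satisfy the smoothness hypothesis of either convergence theorem. The bound on the gap nevertheless extends to it.

**Corollary 8.** *Suppose that the losses are convex and $1$-Lipschitz, and $n\ge1$. Then the infimum of $f-f^*$ over $(2r+n)$-point models is at most $5\lambda^2\tau/(2n)$.*

*Proof.* Fix landmarks with $\sigma^2\le5\tau/n$, and let $w$ minimize $f$ over $\mathcal V$. By optimality, some subgradient $g=w+\frac\lambda m\sum_ia_i\phi_i$ of $f$, with $|a_i|\le1$, is orthogonal to $\mathcal V$. Since $w$ and the $\hat\phi_i$ lie in $\mathcal V$, the vector $g$ is the projection of $\frac\lambda m\sum_ia_i\Delta_i$ onto $\mathcal V^\perp$. Strong convexity and (7) give $f(w)-f^*\le\|g\|^2/2\le\lambda^2\sigma^2/2$. Finally, $f(w^h)\to f(w)$ by (6). $\square$

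## Optimality of the Gap

Throughout this section $K$ is an RBF mixture.

### Lower Bounds

**Theorem 9.** *Consider the squared hinge loss, the ODM loss, or the hinge loss. For the hinge loss put $\kappa=\lambda$. In (a) and (b), let $N\ge r$ and $d\ge2\lceil N/r\rceil+1$. All training sets below have a $\delta$-coverage of size $r$.*

*(a) If $N\ge\kappa\omega_2$, there is a training set on which every $N$-point model satisfies*
$$f(w)-f^*\ge\frac{\kappa\omega_2f(0)}{70N}.$$

*(b) If $N\ge\kappa\omega_1$, there is a training set on which every model supported on $N$ training inputs satisfies*
$$f(w)-f^*\ge\frac{\kappa\omega_1f(0)}{70N}.$$
*For the same inputs and any subspace of $\mathbb H$ of dimension at most $N$, some labeling makes this inequality hold throughout the subspace.*

*(c) If $N<2r$, $d\ge2$ and $r\ge2\kappa\omega_1$, there is a training set on which every $N$-point model satisfies*
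$$f(w)-f^*\ge\frac{(2r-N)\kappa\omega_1f(0)}{9r^2}.$$

*Proof.* **The instances.** Let $e_0,\dots,e_P$ be orthonormal. The inputs are the pairs

$$
x_{j,a}^\pm=jDe_0\pm\frac\delta4e_a,\qquad 1\le j\le r,\quad 1\le a\le P,
$$

so $m=2Pr$. For (a) and (b), take $P=2\lceil N/r\rceil$, which gives $4N\le m\le8N$. For (c), take $P=1$.

The points with a common $j$ form a cell of diameter $\delta/2$, and any of them can be its core point. Within a cell, squared distances are $\delta^2/4$ inside a pair and $\delta^2/8$ between different pairs. All limits below are as $D\to\infty$. The kernel matrix $\mathbf K$ tends to a block diagonal matrix $\mathbf K_\infty$, which is positive definite because RBF kernels are strictly positive definite.

For (a), give both points $x^\pm_{j,a}$ the label $(-1)^a$. As $P$ is even, $\mathbf K_\infty y=\omega_2y$. For (b) and (c), give $x^\pm_{j,a}$ the label $\pm\varepsilon_{j,a}$, for arbitrary signs $\varepsilon_{j,a}$. Then $\mathbf K_\infty y=\omega_1y$. Write $\omega$ for the relevant eigenvalue. In all three cases the hypotheses give $\kappa\omega\le m/4$.

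**The minimizer.** We claim that $w^*=\sum_i\alpha_i\phi_i$ with $\alpha_i\to\bar\alpha y_i$, where $\bar\alpha>0$ and

$$
E:=\bar\alpha^2\omega m\ge\kappa\omega f(0)/m.\tag{8}
$$

Both smooth losses equal $(1-y_it/t_0)^2$ for margins $y_it\le t_0$, where $t_0=1$ or $t_0=1-\theta$. In both cases $\kappa t_0^2=2\lambda$. The ridge problem with this quadratic loss has coefficients

$$
t_0\big(\mathbf K+(m/\kappa)I\big)^{-1}y\to\bar\alpha y,\qquad\bar\alpha=\frac{t_0}{\omega+m/\kappa}.
$$

Its margins tend to $\bar\alpha\omega<t_0$. For large $D$ the ridge solution is therefore a stationary point of $f$, and so equals $w^*$. With $x=\kappa\omega/m\le1/4$, we get $E=2\lambda x/(1+x)^2\ge\lambda x$, which is (8).

For the hinge loss, the coefficients $\lambda y_i/m$ give margins tending to $\lambda\omega/m<1$. They are thus optimal for large $D$, and (8) holds with equality.

Since $f(w)-f^*\ge\frac12\|w-w^*\|^2$, it remains to bound distances to $w^*$.

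**Parts (a) and (c).** We use a flattening argument, as in lower bounds on tensor rank. Let $\psi_\gamma$ be a feature map of the kernel $e^{-\gamma\|x-x'\|^2/2}$. To a finite expansion $w=\sum_pb_p\phi(z_p)$, associate the operators

$$
A_\gamma(w)=\sum_pb_p\,\psi_\gamma(z_p)\otimes\psi_\gamma(z_p).
$$

Because $\langle\psi_\gamma(x),\psi_\gamma(x')\rangle^2=e^{-\gamma\|x-x'\|^2}$, we have

$$
\|w-w^*\|^2=\int\|A_\gamma(w)-A_\gamma(w^*)\|_{\rm HS}^2\,d\pi(\gamma).\tag{9}
$$

For an $N$-point model, $A_\gamma(w)$ has rank at most $N$. By the Eckart–Young theorem, the integrand is at least the sum of the squared eigenvalues of $A_\gamma(w^*)$, with the $N$ largest terms omitted. This bound does not depend on $w$.

The nonzero eigenvalues of $A_\gamma(w^*)$ are those of $\operatorname{diag}(\alpha)G_\gamma$, where $G_\gamma$ is the Gram matrix of the $\psi_\gamma(x_i)$. This matrix tends to $\bar\alpha\operatorname{diag}(y)G_{\gamma,\infty}$, with $G_{\gamma,\infty}$ block diagonal. Put $g=e^{-\gamma\delta^2/8}$.

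In (a), consider the vector with entries $1,-1$ on one pair and zeros elsewhere. It is an eigenvector of $G_{\gamma,\infty}$ with eigenvalue $1-g$, and of $\operatorname{diag}(y)$ with eigenvalue $\pm1$. So the limit matrix has at least $m/2$ eigenvalues of modulus $\bar\alpha(1-g)$. By (9), Fatou's lemma and (2),

$$
\liminf_{D\to\infty}\ \inf_w\|w-w^*\|^2\ge(m/2-N)\bar\alpha^2\omega_2\ge E/4.
$$

By (8), the limiting gap is at least $E/8\ge\kappa\omega_2f(0)/(64N)$. A large enough $D$ gives (a).

In (c), the limit matrix has $r$ blocks of the form $\pm\bar\alpha\begin{pmatrix}1&g\\-g&-1\end{pmatrix}$. All its $2r$ eigenvalues have square $\bar\alpha^2(1-g^2)$, and $\int(1-g^2)\,d\pi=\omega_1$. The limiting gap is therefore at least

$$
\tfrac12(2r-N)\bar\alpha^2\omega_1\ge\frac{(2r-N)\kappa\omega_1f(0)}{8r^2}.
$$

A large enough $D$ gives (c).

**Part (b).** Put $o_{j,a}=\phi(x^+_{j,a})-\phi(x^-_{j,a})$. The Gram matrix of these $m/2$ vectors tends to $2\omega_1I$, and $\|w^*-\bar\alpha\sum\varepsilon_{j,a}o_{j,a}\|\to0$.

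A choice of $N$ training inputs misses at least $m/2-N$ pairs entirely. For a missed pair, the inner products of $o_{j,a}$ with the chosen features tend to zero. Since $\mathbf K_\infty$ is positive definite, the projection of $o_{j,a}$ onto their span also tends to zero. The squared distance from $w^*$ to this span is thus at least

$$
2\bar\alpha^2\omega_1(m/2-N)-o(1)\ge E/2-o(1),
$$

uniformly over the finitely many choices.

Next let $\Pi'$ be any orthogonal projection of rank at most $N$. Averaging over uniform signs gives

$$
\mathbb E_\varepsilon\Big\|\Pi'\sum\varepsilon_{j,a}o_{j,a}\Big\|^2=\sum\|\Pi'o_{j,a}\|^2\le N(2\omega_1+o(1)),
$$

uniformly in $\Pi'$. Since $\|w^*\|^2\to E$, some labeling has $\|(I-\Pi')w^*\|^2\ge E/2-o(1)$. In both cases (8) gives the claim for large $D$. $\square$

**Remark 3.** Let $N\ge\max\{3r,\kappa\omega_2\}$ and $n=N-2r$. For the RBF kernel, Lemma 1 and Theorem 7 give $\Omega\le2040\,\kappa\omega_2f(0)/N$. This matches Theorem 9(a) up to an absolute constant, and for $N=3r$ the lower bound already holds in dimension $7$. For the other kernels of Lemma 1, the bounds match up to a constant that depends only on $k$. Part (c) shows that, for the RBF kernel, $2r$ is exactly the model size at which the worst-case gap drops from order $\delta^2$ to $O(\delta^4)$. Repeating every example equally often leaves $f$ unchanged, so the lower bounds hold for arbitrarily large $m$.

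### General Kernels

We now show that $\omega_2$ is the correct quantity for every RBF mixture, with absolute constants. Derivatives need not exist, so we use random combinations of points that cancel affine functions. The sampling step is Maurey's method (Pisier 1981). The rescaled sums in the proof are inspired by the approximation of nearly affine functions on Euclidean balls (Brudnyi and Kalton 2000).

**Lemma 10.** *There is an absolute constant $C_0$ with the following property. For every $\alpha\in\mathbb R^m$ and $n\ge1$, some $(2r+3n)$-point model $w$ satisfies*
$$\Big\|w-\sum_i\alpha_i\phi_i\Big\|^2\le\frac{C_0\,\omega_2\|\alpha\|_1^2}{n}.$$

A direct application of this lemma would lose a factor $1+\kappa$ in the objective. We avoid the loss by repeatedly correcting the error in the directions of high curvature.

**Theorem 11.** *There is an absolute constant $C_1$ such that the following holds for every RBF mixture and all nonnegative convex $\beta$-smooth losses. If $N\ge C_1(r+\kappa\omega_2)\log(2+\kappa)$, then some $N$-point model satisfies*
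$$f(w)-f^*\le\frac{C_1\kappa\omega_2f^*}{N}.$$

*Proof.* Let $\Sigma=\frac1m\sum_i\phi_i\otimes\phi_i$, $A=I+\kappa\Sigma$ and $\|v\|_A^2=\langle v,Av\rangle$. Smoothness of the losses and $\nabla f(w^*)=0$ give $f(w)-f^*\le\frac12\|w-w^*\|_A^2$.

The coefficients of $w^*$ are $\alpha_i=-\frac\lambda ml_i'(w^*(x_i))$. By (3) and Cauchy–Schwarz, $\|\alpha\|_1^2\le2\kappa f^*$. Lemma 10 with $n_0=\lfloor N/6\rfloor$ gives a model $w^{(0)}$ whose error $\xi_0=w^*-w^{(0)}$ satisfies

$$
\|\xi_0\|^2\le2C_0\kappa\omega_2f^*/n_0.
$$

Given $\xi_t$, put $v_t=A^{-1}\xi_t$. Then $\xi_t-v_t=\kappa\Sigma v_t=\sum_i\alpha^{(t)}_i\phi_i$, where $\alpha_i^{(t)}=\frac\kappa m\langle v_t,\phi_i\rangle$. Since $x/(1+x)^2\le1/4$ for $x\ge0$,

$$
\|\alpha^{(t)}\|_1^2\le\kappa^2\langle v_t,\Sigma v_t\rangle\le\kappa\|\xi_t\|^2/4.
$$

Lemma 10 with $n_1=\lceil C_0\kappa\omega_2\rceil$ gives a model $w^{(t+1)}$ such that $\xi_{t+1}=\xi_t-v_t-w^{(t+1)}$ has norm at most $\|\xi_t\|/2$.

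Stop at $T=\lceil\log_4(1+\kappa)\rceil$ and set $w=\sum_{t=0}^Tw^{(t)}$. Then $w^*-w=\sum_{t<T}v_t+\xi_T$. We have $\|v_t\|_A\le\|\xi_t\|\le2^{-t}\|\xi_0\|$ and $\|\xi_T\|_A\le\sqrt{1+\kappa}\,2^{-T}\|\xi_0\|\le\|\xi_0\|$. Hence $\|w^*-w\|_A\le3\|\xi_0\|$, and

$$
f(w)-f^*\le9C_0\kappa\omega_2f^*/n_0.
$$

The model has at most $3n_0+(T+1)(2r+3n_1)$ points. Both claims follow for a large enough $C_1$. $\square$

**Remark 4.** Since $f^*\le f(0)$, Theorems 9(a) and 11 determine the worst-case gap of the best $N$-point model for the squared hinge SVM and ODM. In their common range of $N$ and $d$, it is

$$
\Theta\left(\frac{\kappa f(0)}{N}\big(1-2k(\delta^2/8)+k(\delta^2/4)\big)\right),
$$

with constants that do not depend on the RBF mixture. Theorem 11 is an existence result, and we do not claim the running time of Theorem 7 for it.

## Conclusion

We have determined the optimal gap of coreset approximation for kernel machines. For the RBF kernel, tangent features and a projection of the remainders reduce the gap from $O(\delta)$ to $O(\delta^4/r)$, with $3r$ points and an accelerated linear rate. In the worst case, no model of this size does better by more than a constant factor, and no selection of training points attains this order.

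These are worst-case guarantees over datasets with a given coverage, and bounds based on the spectrum can be smaller on particular datasets. The finite differences in the last step of Algorithm 1 can create large coefficients of opposite signs. Their effect in finite precision, and the empirical performance of the method, remain to be studied.

## Supplementary Materials

### Bounded Approximation Error

**Proof of Lemma 1.** For the RBF kernel, $\zeta(z)=g(\gamma z)$ with $g(x)=2+2x-(2+4x)e^{-x}$. We have $g(0)=g'(0)=0$ and $g''(x)=(6-4x)e^{-x}\le6$, so $g(x)\le3x^2$. Also $g(x)\le2x+2(1-e^{-x})\le4x$.

Put $x=\gamma\delta^2/4$. Then $\tau\le\min\{3x^2,\,2(1-e^{-x})\}$ and $\omega_2=(1-e^{-x/2})^2$. The ratio $3x^2/\omega_2$ increases in $x$, and the ratio $2(1-e^{-x})/\omega_2=2\coth(x/4)$ decreases. Both are below $17$ at $x=1/2$. This proves the RBF claims.

For a mixture, $\tau\le2$, and $\omega_2$ is positive and increasing in $\delta$. So it suffices to treat small $z=\delta^2/4$. By (2), $\omega_2$ is within absolute constant factors of $\int\min\{1,\gamma^2z^2\}\,d\pi$. Option I gives $\tau\le2\int\min\{1,\gamma z\}\,d\pi$. If $\int\gamma\,d\pi<\infty$, the kernel is differentiable, and Option II gives $\tau\le\int\min\{3\gamma^2z^2,4\gamma z\}\,d\pi$.

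If $k''(0)=\int\gamma^2d\pi$ is finite, then $\tau\le3k''(0)z^2$, while $\omega_2/z^2\to k''(0)/4$ by dominated convergence.

The Matérn kernel of order $\nu$ has a mixing density proportional to $\gamma^{-\nu-1}e^{-c/\gamma}$ for some $c>0$. Hence $\pi(\gamma>1/z)$ is of order $z^\nu$, and $z^\nu=O(\omega_2)$. For $\nu<1$, the bound from Option I is $O(z^\nu)$. For $\nu>1$, use Option II. The range $\gamma\le1/z$ contributes $O(\omega_2)$, and the range $\gamma>1/z$ contributes $O(z^\nu)$. $\square$

**Proof of Lemma 2.** Let $B=M^{-1}$ and $t=\operatorname{tr}M$. We maintain an index set $S$ and a level $h$ such that

$$
B_S\succ hI,\qquad\operatorname{tr}X\le t\quad\text{for }X=(B_S-hI)^{-1},
$$

where $B_S$ is the principal submatrix on $S$. Initially $S$ contains all indices and $h=0$.

If $|S|\ge2$, then $\|X\|_{\rm op}<t$. So $Y=(B_S-(h+1/t)I)^{-1}$ is positive definite. It commutes with $X$ and satisfies $Y=X+XY/t$. Cauchy–Schwarz gives $(\operatorname{tr}XY)^2\le\operatorname{tr}X\cdot\operatorname{tr}(XY^2)\le t\operatorname{tr}(XY^2)$. Therefore

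$$
t\operatorname{tr}(Y^2)=t\operatorname{tr}(XY)+\operatorname{tr}(XY^2)\ge\Big(\operatorname{tr}X+\frac{\operatorname{tr}(XY)}t\Big)\operatorname{tr}(XY)=\operatorname{tr}Y\cdot\operatorname{tr}(XY).
$$

By block inversion, deleting index $i$ from $Y^{-1}$ lowers the trace of its inverse by $(Y^2)_{ii}/Y_{ii}$. For the best $i$, this decrease is at least

$$
\frac{\operatorname{tr}(Y^2)}{\operatorname{tr}Y}\ge\frac{\operatorname{tr}(XY)}t=\operatorname{tr}Y-\operatorname{tr}X.
$$

Deleting this index and raising $h$ by $1/t$ thus preserves the invariant. One step takes $O(q^3)$ time.

After $n$ steps, $B_S\succ(n/t)I$. Let $J$ be the set of deleted indices. Then $M/J=(B_S)^{-1}\prec(t/n)I$. $\square$

**Proof of Lemma 3.** We use the following form of the matrix Bernstein inequality (Tropp 2015, Theorem 7.7.1). Let $X_p$ be independent centered symmetric matrices with $\lambda_{\max}(X_p)\le L$. Suppose that $\sum_p\mathbb EX_p^2\preceq V$, and put $v=\|V\|_{\rm op}$. For $t\ge\sqrt v+L/3$,

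$$
\Pr\Big[\lambda_{\max}\Big(\sum_pX_p\Big)\ge t\Big]\le\frac{4\operatorname{tr}V}v\exp\Big(-\frac{t^2/2}{v+Lt/3}\Big).
$$

Work in the span of the remainders, which we may assume is nonzero. For the $p$-th sampled remainder, put $\xi_p=(C+(\tau/n)I)^{-1/2}R_p$, so that $\|\xi_p\|^2\le n$. The matrix $A=\mathbb E[\xi_p\otimes\xi_p]$ satisfies $A\preceq I$ and $\operatorname{tr}A\le n$.

Let $X_p=(A-\xi_p\otimes\xi_p)/q$. We may take $L=1/q$ and

$$
V=\frac nq\big(A+(1-\|A\|_{\rm op})\,e\otimes e\big),
$$

where $e$ is a top unit eigenvector of $A$. Then $v=n/q$ and $\operatorname{tr}V/v\le n+1$. Since $q\ge20n$, the value $t=1/2$ is admissible. The failure probability is at most $8ne^{-q/(10n)}\le\eta$. Outside the failure event, $C-\hat C\preceq\frac12(C+(\tau/n)I)$, which is the claim. $\square$

### Convergence Analysis

**Proof of Lemma 5.** Let $\hat w$ minimize $\hat f$. Put $t_i=\langle\hat w,\hat\phi_i\rangle$ and $a_i=l_i'(t_i)$, so that $\hat w=-\frac\lambda m\sum_ia_i\hat\phi_i$. The functions

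$$
D_i(t)=l_i(t)-l_i(t_i)-a_i(t-t_i)
$$

are nonnegative and $\beta$-smooth. Let $g=\frac\lambda m\sum_ia_i\Delta_i$. Completing squares gives

$$
\begin{aligned}
\hat f(w)&=\hat f^*+\tfrac12\|w-\hat w\|^2+\frac\lambda m\sum_iD_i(\langle w,\hat\phi_i\rangle),\\
f(w)&=c+\tfrac12\|w-\hat w+g\|^2+\frac\lambda m\sum_iD_i(\langle w,\phi_i\rangle),
\end{aligned}
$$

where $c$ does not depend on $w$. The second identity shows that $f^*\ge c$. Applying (3) to each $D_i$, and then (7), we obtain

$$
\begin{aligned}
f(w)-f^*&\le\|w-\hat w\|^2+\|g\|^2+\frac{2\lambda}m\sum_iD_i(\langle w,\hat\phi_i\rangle)+\kappa\sigma^2\|w\|^2\\
&\le2\big(\hat f(w)-\hat f^*\big)+\|g\|^2+\chi\|w\|^2.
\end{aligned}
$$

By (7) and (3),

$$
\|g\|^2\le\frac{\lambda^2\sigma^2}m\sum_ia_i^2\le2\chi\,\frac\lambda m\sum_il_i(t_i)\le2\chi\hat f^*.
$$

Also $\|w\|^2\le2\hat f(w)=2(\hat f(w)-\hat f^*)+2\hat f^*$. Substituting these two bounds proves the first claim.

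For the second, $\hat f^*\le\hat f(0)=f(0)$. By (3) and (7), we also have $\hat f^*\le\hat f(w^*)\le2f^*+\chi\|w^*\|^2\le2(1+\chi)f^*$. $\square$

**Proof of Lemma 6.** By (1), each inner product $\langle R_i,R_p\rangle$ costs $O(d)$. Precompute the vectors $\rho_i=(\langle R_i,R_p\rangle)_{p\in J}$ and the pseudoinverse $G_J^+$ of the Gram matrix of the landmark remainders. This takes $O(mnd+n^3)$ time, and $\Pi R_i=\sum_p(G_J^+\rho_i)_pR_p$. We describe Option II; for Option I, omit the derivative terms.

Given $w$, use (1) to compute $w(c_j)$ and $\nabla w(c_j)$ for all $j$, and $w(x_p)$ for all $p\in J$. From these values compute $\xi=G_J^+(\langle w,R_p\rangle)_{p\in J}$. All of this takes $O((r+n)^2d)$ time. Each prediction

$$
\langle w,\hat\phi_i\rangle=w(c_{j(i)})+\langle\nabla w(c_{j(i)}),u_i\rangle+\rho_i^\top\xi
$$

then costs $O(n+d)$.

The required sum is $\sum_ig_i\hat\phi_i$ over the batch, where $g_i=\lambda l_i'(\langle w,\hat\phi_i\rangle)$. Each term $g_iT_i$ contributes $g_i$ to $a_{j(i)}$ and $g_iu_i$ to $v_{j(i)}$. The remaining part has coefficients $G_J^+\sum_ig_i\rho_i$ on the vectors $R_p=\phi_p-T_p$. It is computed and put in the form (5) in $O(bn+n^2+nd)$ time. $\square$

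### Optimality of the Gap

**Proof of Lemma 10.** We may assume $\alpha\ne0$. Split the indices with $\alpha_i\ne0$ into at most $2r$ groups, by cell and by the sign of $\alpha_i$.

Fix a group, and draw an input from it with probability proportional to $|\alpha_i|$. Let $\bar x$ be its mean and $X_0$ its deviation from $\bar x$. Then $\mathbb EX_0=0$ and $\|X_0\|\le\delta$. Let $X_\ell$ be $2^{-\ell/2}$ times a sum of $2^\ell$ independent copies of $X_0$. Expanding the fourth power gives $\mathbb E\|X_\ell\|^4\le3\delta^4$ for all $\ell$.

Put $g(x)=\phi(\bar x+x)-\phi(\bar x)$. For independent copies $X,X'$ of $X_\ell$, define

$$
W_\ell=\frac12g(X)+\frac12g(X')-\frac1{\sqrt2}\,g\Big(\frac{X+X'}{\sqrt2}\Big).
$$

This vector uses three points besides $\bar x$. Its mean is $\mathbb Eg(X_\ell)-2^{-1/2}\mathbb Eg(X_{\ell+1})$. Since $g$ is bounded, telescoping gives

$$
\mathbb E\phi(\bar x+X_0)=\phi(\bar x)+\sum_{\ell\ge0}2^{-\ell/2}\,\mathbb EW_\ell.\tag{10}
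$$

Write $\|W_\ell\|_\gamma$ for the norm of the same expansion under the RBF kernel of width $\gamma$. Then $\|W_\ell\|^2=\int\|W_\ell\|_\gamma^2\,d\pi$, and $\|W_\ell\|_\gamma\le4$ by the triangle inequality. Under each RBF kernel, the linear terms in the Taylor expansion of $W_\ell$ cancel, because $\frac12X+\frac12X'-\frac12(X+X')=0$. By (4) and Lemma 1, the remainder of $g(x)$ has norm at most $\sqrt3\,\gamma\|x\|^2$. Hence

$$
\|W_\ell\|_\gamma\le3\gamma\big(\|X\|^2+\|X'\|^2\big),\qquad\mathbb E\|W_\ell\|_\gamma^2\le108\min\{1,\gamma^2\delta^4\}.
$$

Since $\min\{1,x\}\le9(1-e^{-x/8})$ for $x\ge0$, equation (2) gives $\mathbb E\|W_\ell\|^2\le108\cdot81\,\omega_2$ for every group and every $\ell$.

Let $a_H=\sum_{i\in H}\alpha_i$ for each group $H$, and let $c=\sum_{\ell\ge0}2^{-\ell/2}$. Draw a group $H$ with probability $|a_H|/\|\alpha\|_1$ and a level $\ell$ with probability $2^{-\ell/2}/c$. Set $Y=c\|\alpha\|_1\operatorname{sign}(a_H)W_\ell$, with $W_\ell$ drawn for that group. By (10),

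$$
\sum_i\alpha_i\phi_i=\sum_Ha_H\phi(\bar x_H)+\mathbb EY.
$$

Replace $\mathbb EY$ by the average of $n$ independent copies of $Y$. The result is a $(2r+3n)$-point model. Its mean squared error is at most $\mathbb E\|Y\|^2/n\le C_0\omega_2\|\alpha\|_1^2/n$, where $C_0=108\cdot81\,c^2$. Some realization therefore satisfies the bound. $\square$
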